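# Best-of-Both-Worlds Partial Monitoring with Regret Governed by the Neighbors of the Optimal Action

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partial monitoring with $k$ actions and at most $m$ feedback symbols per action. We give best-of-both-worlds algorithms whose coefficient of $\log T$ in the stochastic regime depends only on the set $\mathcal N(a^*)$ of neighbors of the optimal action. For non-degenerate locally observable games, the regret is $O(\sum_{b\in\mathcal N(a^*)}m^2\log(T)/\Delta_b)$ plus an explicit term growing as $\log\log T$, where $T$ is the horizon and $\Delta_b$ is the gap of action $b$. The best published bound is $O(\sum_{a\ne a^*}k^2m^2\log(T)/\Delta_a)$. We show that the new coefficient is optimal up to a universal constant in the worst case over games. The same algorithm has regret $m\sqrt{kT}\,\mathrm{polylog}(k)$ in the adversarial regime and has square-root dependence on the amount of corruption. For globally observable games, we also obtain a coefficient that depends only on $\mathcal N(a^*)$, while retaining the $T^{2/3}$ adversarial rate.

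## 1 Introduction

Partial monitoring (PM) models repeated decisions in which the feedback need not reveal the loss. A game consists of known matrices $\mathcal L\in[0,1]^{k\times d}$ and $\Phi\in\Sigma^{k\times d}$, and it lasts $T\ge3$ rounds. In round $t$, an opponent selects an outcome $x_t\in[d]$, and the learner, without seeing it, draws an action $A_t\in[k]$ from a distribution $p_t$. The learner loses $\mathcal L_{A_tx_t}$ and sees only $\sigma_t=\Phi_{A_tx_t}$. The regret is

$$R_T=\max_aR_T(a),\qquad R_T(a)=\mathbb E\Big[\sum_{t=1}^T(\mathcal L_{A_tx_t}-\mathcal L_{ax_t})\Big].$$

Outcomes are i.i.d. in the *stochastic* regime and may depend arbitrarily on the past in the *adversarial* regime. Nontrivial learnable games are either *locally observable*, with minimax regret of order $\sqrt T$, or only *globally observable*, with minimax regret of order $T^{2/3}$ (Bartók et al., 2011; Lattimore and Szepesvári, 2019).

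A best-of-both-worlds (BOBW) algorithm approaches these rates and also has (poly)logarithmic stochastic regret, without being told the regime. Tsuchiya et al. (2023) gave the first such algorithms for PM. Their bounds were improved by Tsuchiya et al. (2024) and Tsuchiya and Ito (2024).

In all of these bounds, $\log T$ is multiplied by a measure of the size of the whole game. Yet an action is optimal as soon as it beats its neighbors. This paper shows that a learner can pay $\log T$ for these comparisons alone and remain robust to an adversary.

**Table 1.** Orders of regret bounds. The stochastic entries for this paper omit terms growing at most as $\log\log T$, and the last adversarial entry omits an additive $mk$. Here $S_{a^*}=\{a^*\}\cup\mathcal N(a^*)$, and $c_{S_{a^*}}\le c_{\mathcal G}$ are defined in Section 2.

| observability | reference | stochastic | adversarial |
|---|---|---|---|
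| local | Lattimore and Szepesvári (2020) | – | $mk^{3/2}\sqrt{T\log k}$ |
| | Tsuchiya et al. (2023) | $m^2k^4\log(T)\log(kT)/\Delta_{\min}$ | $mk^{3/2}\sqrt{T\log T\log k}$ |
| | Tsuchiya et al. (2024) | $\sum_{a\ne a^*}m^2k^2\log(T)/\Delta_a$ | $mk^{3/2}\sqrt{T\log T}$ |
| | **Theorem 10** | $\sum_{b\in\mathcal N(a^*)}m^2\log(T)/\Delta_b$ | $m\sqrt{kT\log^7k}$ |
| global | Tsuchiya et al. (2023) | $c_{\mathcal G}^2\log(T)\log(kT)/\Delta_{\min}^2$ | $(c_{\mathcal G}T)^{2/3}(\log T\log kT)^{1/3}$ |
| | Tsuchiya and Ito (2024) | $c_{\mathcal G}^2\log(k)\log(T)/\Delta_{\min}^2$ | $(c_{\mathcal G}T)^{2/3}(\log k)^{1/3}$ |
| | **Theorem 13** | $c_{S_{a^*}}^2\log\lvert S_{a^*}\rvert\log(T)/\Delta_{\min}^2$ | $(c_{\mathcal G}T)^{2/3}(\log k)^{1/3}$ |

### 1.1 Contribution of This Study

Our main result, Theorem 10, bounds the stochastic regret in non-degenerate locally observable games by

$$O\Bigg(\sum_{b\in\mathcal N(a^*)}\frac{m^2\log T}{\Delta_b}+\frac{m^2k\log^7k}{\Delta_{\min}}\,\log\min\Big\{T,\frac{mk\log T}{\Delta_{\min}}\Big\}\Bigg).$$

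Compared with Tsuchiya et al. (2024), the leading term drops the factor $k^2$ and every action that is not a neighbor of $a^*$. If $a^*$ has a bounded number of neighbors, it does not depend on $k$ at all. The whole expression is at most a universal constant times their bound at every horizon. The theorem also covers adversarial corruptions, and its adversarial bound has no $\log T$ factor. Proposition 11 gives a matching lower bound for the leading term.

Theorem 13 treats globally observable games. In addition to the bound in Table 1, it shows that if the comparisons between $a^*$ and its neighbors are locally observable, the leading term is the same as in an easy game, however hard the rest of the game is.

The lower bound is a worst-case statement over games, so we do not claim the exact constant of each instance. We have not optimized the power of $\log k$, and we make no claim about running time.

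### 1.2 Technical Summary

The algorithm works in epochs with doubling regret budgets. Each epoch searches for a candidate action, tests it against all Pareto optimal actions, and then commits to it while monitoring only its neighbors.

Commitment is risky because a small deficit against a neighbor can hide a deficit $K$ times larger against a distant action. We run the test long enough that this risk is affordable. The test length enters the regret only through its logarithm, and $K=O(1/\Delta_{\min})$ at the optimal action. Hence the size of the game is multiplied by a logarithm of the budget instead of by $\log T$.

The search and the test use exploration by optimization. To make their cost nearly linear in $k$, we replace the usual sum along a path of neighbors with a convex perturbation argument (Lemma 8).

### 1.3 Related Work

Exploration by optimization is due to Lattimore and Szepesvári (2020). We use its duality with Bayesian information inequalities, developed by Lattimore and György (2021) and Foster et al. (2022). Epochs built around a candidate action come from Wei et al. (2022) and Dann et al. (2023). Our neighbor monitors are one-dimensional versions of Tsallis-INF, and we use the self-bounding technique, both as in Zimmert and Seldin (2021). Controlling regret through neighbors goes back to Foster and Rakhlin (2012). The weights in Lemma 8 are a form of inverse gap weighting, which Balagopalan et al. (2026) applied to contextual PM.

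For purely stochastic PM, Komiyama et al. (2015) obtained the asymptotically optimal instance-dependent constant, and Bartók et al. (2012) adapted to easy regions of hard games. Neither work gives an adversarial guarantee.

## 2 Background

**Notation.** Inequalities and absolute values of vectors are coordinatewise. We write $\mathcal P(S)$ for the distributions on $S$ and $y_+=\max\{y,0\}$. The symbols $O(\cdot)$ and $\lesssim$ hide universal constants only.

**Partial Monitoring.** Let $\ell_a$ be row $a$ of $\mathcal L$, and let $m$ be the largest number of distinct symbols in a row of $\Phi$. The *cell* $\mathcal C_a$ is the set of $\nu\in\mathcal P([d])$ for which $a$ minimizes $\langle\nu,\ell_a\rangle$. The set $\Pi$ of *Pareto optimal* actions consists of those with $\dim\mathcal C_a=d-1$. Their cells cover the simplex, so the maximum defining $R_T$ is attained in $\Pi$. Actions $a,b\in\Pi$ are *neighbors*, written $b\in\mathcal N(a)$, if $\dim(\mathcal C_a\cap\mathcal C_b)=d-2$.

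As in Tsuchiya et al. (2023), the rows of $\mathcal L$ are distinct and the game is *non-degenerate*, meaning that every nonempty cell has dimension $d-1$. We exclude the trivial case $|\Pi|=1$. For $z\in\mathbb R^d$ and $r\in\Pi$, define

$$f(z)=\min_{a\in\Pi}\langle z,\ell_a\rangle,\qquad\Delta_r(z)=\langle z,\ell_r\rangle-f(z),\qquad\frac1{K_r}=\max_{\nu\in\mathcal P([d])}\min_{a\in\Pi\setminus\{r\}}\langle\nu,\ell_a-\ell_r\rangle.$$

Since $r$ is uniquely optimal in the interior of its cell, $1\le K_r<\infty$.

**Lemma 1.** *Let $r\in\Pi$.*

*(a) If $z\ge0$ and $\Delta_r(z)>0$, then $\langle z,\ell_b-\ell_r\rangle<0$ for some $b\in\mathcal N(r)$.*

*(b) For each $a\in\Pi\setminus\{r\}$ there are $\theta_b\ge0$ such that*

$$\ell_a-\ell_r\ge\sum_{b\in\mathcal N(r)}\theta_b(\ell_b-\ell_r)\qquad\text{and}\qquad1\le\sum_b\theta_b\le K_r.$$

Proofs not given in the main text are in Appendix A.

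**Loss Difference Estimation.** Neighbors $a,b$ are *locally observable* if some function $w_{ab}$ satisfies

$$w_{ab}(a,\Phi_{ax})+w_{ab}(b,\Phi_{bx})=\mathcal L_{bx}-\mathcal L_{ax}\quad\text{for all }x.$$

We choose $w_{ab}$ with the smallest maximum norm and call this norm $\omega_{ab}$. It satisfies $\omega_{ab}\le m$ (see Lattimore and Szepesvári, 2020, or Lemma 14 below). An action in $\Pi$ is locally observable if this holds for each of its neighbors. The game is locally observable if all actions in $\Pi$ are.

For $S\subseteq\Pi$, consider functions $G:[k]\times\Sigma\to\mathbb R^S$ with

$$\sum_{b=1}^k\big(G(b,\Phi_{bx})_a-G(b,\Phi_{bx})_{a'}\big)=\mathcal L_{ax}-\mathcal L_{a'x}\quad\text{for all }a,a'\in S\text{ and }x.\tag{1}$$

The game is *globally observable* if such a function exists for $S=\Pi$. Let $c_S$ be the least value of $\max\{1,\sum_b\max_\sigma\|G(b,\sigma)\|_\infty\}$ subject to (1). Earlier work uses $c_{\mathcal G}=\max\{1,k\|G\|_\infty\}$ for a solution with $S=\Pi$, so $c_S\le c_\Pi\le c_{\mathcal G}$.

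**Intermediate Regimes.** We use the regime of Zimmert and Seldin (2021) with a unique optimal action, as do Tsuchiya et al. (2023).

**Definition 2.** Let $a^*\in\Pi$ and $C\ge0$. Let $\Delta\in[0,1]^k$ satisfy $\Delta_{a^*}=0$ and $\Delta_{\min}=\min_{a\ne a^*}\Delta_a>0$. The opponent obeys a *$(\Delta,C,T)$ self-bounding constraint* if every algorithm has $R_T(a^*)\ge\mathbb E[\sum_t\Delta_{A_t}]-C$.

In this regime the regret is measured against $a^*$. The stochastic regime is the case $C=0$. The stochastic regime with corruption level $C$ obeys the constraint with $2C$ (Tsuchiya et al., 2023, Appendix A).

**Lemma 3.** *Under this constraint, $C\le T\Delta_{\min}/2$ implies $K_{a^*}\le2/\Delta_{\min}$.*

*Proof.* Fix $q\in\mathcal P(\Pi\setminus\{a^*\})$ and consider the algorithm that draws each action independently from $q$. If $\nu$ is the expected empirical distribution of outcomes, the constraint gives $\sum_aq_a\langle\nu,\ell_a-\ell_{a^*}\rangle\ge\Delta_{\min}/2$. Since $q$ is arbitrary, the minimax theorem proves the claim. ∎

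## 3 Exploration by Optimization with a Candidate Action

This section gives the framework used for both classes of games.

Fix $S\subseteq\Pi$ with $|S|\ge2$. Put $\kappa_S=\lceil\log_2(2|S|)\rceil$ and $\kappa=\kappa_\Pi$. A *prior* is a distribution of a pair $(a,x)\in S\times[d]$. Let $q$ and $\nu$ be its marginals, and let $\nu_a$ be the law of $x$ given $a$. For $b\in[k]$ and a concave function $H$ on $\mathcal P(S)$, define

$$\rho_b=\langle\nu,\ell_b\rangle-\sum_aq_a\langle\nu_a,\ell_a\rangle,\qquad\mathcal I_b(H)=H(q)-\mathbb E[H(q')]\ge0,$$

where $q'$ is the posterior of $a$ given $\Phi_{bx}$. We use the Shannon entropy $H_0$ and, for $r\in S$ and an integer $n\ge1$, the concave function

$$H_{r,n}(q)=\kappa_S\log\Big(1+\sum_{a\in S\setminus\{r\}}(nq_a)^{1-1/\kappa_S}\Big).$$

Both are nonnegative. Since $|S|^{1/\kappa_S}\le2$, we have $H_0\le\kappa_S$ and $H_0+H_{r,n}\le\kappa_S\log(9n)$.

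**Definition 4.** Let $\Gamma\ge1$ and $\zeta\in\{1/2,2/3\}$, and put $\epsilon(\gamma)=\min\{1,(\Gamma/\gamma)^{(1-\zeta)/\zeta}\}$. The pair $(\Gamma,\zeta)$ is *admissible for $S$* if, for every prior and all $\gamma>0$, $r\in S$ and $n\ge1$,

$$\min_{b\in[k]}\{\rho_b-\gamma\mathcal I_b(H_0)\}\le\epsilon(\gamma),\tag{2}$$

$$\min_{b\in[k]}\{\rho_b-\gamma\mathcal I_b(H_0+H_{r,n})-\epsilon(\gamma)\mathbb 1[b\ne r]\}\le1/n.\tag{3}$$

For $\beta,l\ge1$, the definition of $\epsilon$ gives

$$\frac\beta{\epsilon(\beta/l)}\le\beta^2,\qquad\text{and}\qquad X\ge\frac\beta{\epsilon(\beta/l)}\ \Longrightarrow\ \beta\le(\Gamma l)^{1-\zeta}X^\zeta.\tag{4}$$

All guarantees for subroutines below hold against any opponent, conditionally on the history at the start of the subroutine. They also hold when the subroutine is cut off at round $T$.

**Lemma 5.** *Let $(\Gamma,\zeta)$ be admissible for $S$ and let $\beta\ge2$. The following subroutines exist, and each has expected regret at most $4\beta$ against every $a\in S$.*

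- *$\mathrm{Search}(S,\beta)$ lasts $\lceil\beta/\epsilon(\beta/\kappa_S)\rceil$ rounds.*
- *$\mathrm{Test}(S,r,n,\beta)$ stops and **fails** once it has played actions other than $r$ at least $\beta/\epsilon\big(\beta/(\kappa_S\log(9n))\big)$ times. It stops and **passes** if it completes $n$ rounds without failing.*

Let $X_a=\sum_{t=1}^T(\mathbb 1[A_t\ne a]+1-p_{t,a})$. A *commit routine* for $r\in\Pi$ takes a budget $\beta\ge mk$ and has three properties.

- **(C1)** Its expected regret against $r$ is $O(\beta)$.
- **(C2)** For each $b\in\mathcal N(r)$, we have $\mathbb E[\sum_t(\mathcal L_{rx_t}-\mathcal L_{bx_t})]\le O(\beta^4)$, where the sum is over the rounds of the routine.
- **(C3)** If it stops before round $T$, then $\beta\le\Psi_r+\sqrt{X_r}$. Here $\Psi_r\ge0$ is a function of the entire play, specified with the routine.

> **Algorithm 1: BOBW framework**
>
> **Input:** a pair $(\Gamma,\zeta)$ admissible for $\Pi$, and a commit routine for each $r\in\Pi$.
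>
> For $j=1,2,\dots$:
> 1. Set $\beta_j=2^jmk$ and run $\mathrm{Search}(\Pi,\beta_j)$. Let $r_j$ be the action of $\Pi$ that it played most often.
> 2. Set $n_j=\lceil K_{r_j}^2\beta_j^{10}\rceil$ and run $\mathrm{Test}(\Pi,r_j,n_j,\beta_j)$.
> 3. If the test passes, run the commit routine for $r_j$ with budget $\beta_j$ until it stops.

**Proposition 6.** *Let $a\in\Pi$, $\bar N=\mathbb E[\sum_t\mathbb 1[A_t\ne a]]$ and $l_a=\log(K_a\Gamma k(1+\bar N))$. Against any opponent, Algorithm 1 satisfies*

$$R_T(a)\lesssim mk+(\Gamma\kappa)^{1-\zeta}T^\zeta,\tag{5}$$

$$R_T(a)\lesssim mk+\mathbb E[\Psi_a]+(\Gamma\kappa l_a)^{1-\zeta}\bar N^\zeta.\tag{6}$$

*Proof.* **[Bounding the regret by the last budget]** The search and test of epoch $j$ have regret $O(\beta_j)$ against $a$. So does the commit routine if $r_j=a$.

If $r_j\ne a$, then (C1), (C2) and Lemma 1(b) bound the regret of the commit routine by $O(K_{r_j}\beta_j^4)$. The routine starts only after a passed test, which by (4) played $r_j$ at least $n_j-\beta_j^2\ge n_j/2$ times. On this event,

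$$K_{r_j}\beta_j^4\le\sqrt{n_j}/\beta_j\le\sqrt{2X_a}/\beta_j.$$

Let $J$ be the epoch containing round $T$. Summing the two geometric series gives

$$R_T(a)\lesssim\mathbb E\big[\beta_J+\sqrt{X_a}\big].\tag{7}$$

**[Bounding the last budget]** If $J=1$, then $\beta_J=2mk$. Otherwise put $\beta=\beta_{J-1}$. The search of epoch $J-1$ was completed, so (4) gives $\beta\le(\Gamma\kappa)^{1-\zeta}T^\zeta$. Together with $X_a\le2T$, this proves (5).

For (6), there are three cases.

- If $r_{J-1}\ne a$, the search played $a$ in at most half of its rounds. Hence $\beta\le(\Gamma\kappa)^{1-\zeta}(2X_a)^\zeta$.
- If $r_{J-1}=a$ and the test failed, (4) gives $\beta\lesssim(\Gamma\kappa\log(K_a\beta))^{1-\zeta}X_a^\zeta$. Using $\log y\le y$ first shows $\beta\lesssim\Gamma\kappa K_aX_a$. Therefore $\log(K_a\beta)\lesssim\log(K_a\Gamma k(1+X_a))$.
- If $r_{J-1}=a$ and the test passed, (C3) gives $\beta\le\Psi_a+\sqrt{X_a}$.

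In every case,

$$\beta_J+\sqrt{X_a}\lesssim mk+\Psi_a+\big(\Gamma\kappa\log(K_a\Gamma k(1+X_a))\big)^{1-\zeta}X_a^\zeta.$$

Since $\mathbb E[X_a]=2\bar N$, Hölder's and Jensen's inequalities turn (7) into (6). ∎

## 4 Locally Observable Case

This section supplies the two inputs of Algorithm 1 and proves the main theorem.

### 4.1 Exploration by Optimization in Locally Observable Games

**Lemma 7.** *There is a universal constant $c_0\ge1$ such that $(c_0m^2k\kappa^6,\,1/2)$ is admissible for $\Pi$ in every non-degenerate locally observable game.*

The proof rests on the following estimate, which says that $f$ can bend in a direction $h$ only if near-optimal actions can detect $h$. Define

$$\delta_b(h)=m\sum_{\sigma}\Big|\sum_{x:\,\Phi_{bx}=\sigma}h_x\Big|,\qquad L=65(\kappa+3)^2.$$

**Lemma 8.** *In such a game, let $\mu,h\in\mathbb R^d$ satisfy $\mu\ge L|h|$. Suppose that $J=f(\mu)-\frac12(f(\mu+h)+f(\mu-h))$ is positive. Then*

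$$J\lesssim\sum_{b\in\Pi}\frac{\delta_b(h)^2}{\Delta_b(\mu)+J}.$$

### 4.2 Proposed Algorithm

The commit routine keeps an unbiased estimate $D_{s,b}$ of the cumulative advantage of $r$ over each neighbor $b$. It samples $b$ less often as this estimate grows. The index $s$ is an internal clock.

> **Algorithm 2: Commit routine for a locally observable action $r$**
>
> **Input:** a budget $\beta$. Set $D_{4k+1,b}=0$ for $b\in\mathcal N(r)$.
>
> For $s=4k+1,4k+2,\dots$:
> 1. For $b\in\mathcal N(r)$, set
> $$u_{s,b}=\min\Big\{\frac1{4k},\frac{\omega_{rb}^2s}{(D_{s,b})_+^2}\Big\},\qquad p_{s,b}=u_{s,b}+\frac1s,$$
> where division by zero gives $\infty$. Give the remaining probability to $r$.
> 2. Draw $A\sim p_s$ and observe $\sigma$. For $b\in\mathcal N(r)$, set
> $$\hat g_{s,b}=\mathbb 1[A\in\{r,b\}]\frac{w_{rb}(A,\sigma)}{p_{s,A}},\qquad D_{s+1,b}=D_{s,b}+\hat g_{s,b}.$$
> 3. Stop if $\sum_{i\le s}\sum_{b\in\mathcal N(r)}\omega_{rb}\sqrt{p_{i,b}/i}\ge\beta$ or $\sum_{i\le s}\sum_{b\in\mathcal N(r)}p_{i,b}\ge\beta^2$.

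**Lemma 9.** *Algorithm 2 is a commit routine with*

$$\Psi_r=\sum_{b\in\mathcal N(r)}\omega_{rb}\sqrt{\log(T)\textstyle\sum_{t=1}^Tp_{t,b}}.$$

### 4.3 Regret Analysis for Locally Observable Games

When $a^*$ is locally observable, write

$$\mathcal H=\sum_{b\in\mathcal N(a^*)}\frac{\omega_{a^*b}^2\log T}{\Delta_b}\ \le\sum_{b\in\mathcal N(a^*)}\frac{m^2\log T}{\Delta_b}.$$

**Theorem 10.** *In a non-degenerate locally observable game, run Algorithm 1 with the pair in Lemma 7 and with Algorithm 2. This requires no knowledge of $T$, $\Delta$ or $C$. Under a $(\Delta,C,T)$ self-bounding constraint,*

$$R_T(a^*)=O\big(\mathcal R^{\rm loc}+\sqrt{C\mathcal R^{\rm loc}}\big),\qquad\mathcal R^{\rm loc}=\mathcal H+\frac{m^2k\log^7(k)\,\Lambda}{\Delta_{\min}},$$

*where $\Lambda=\log\min\{T,\ mk(1+C)\log(T)/\Delta_{\min}\}$. In the adversarial regime,*

$$R_T=O\big(m\sqrt{kT\log^7k}\big).$$

*Proof.* Put $B^2=\Gamma\kappa\lesssim m^2k\log^7k$.

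**[Adversarial regime]** We have $R_T\le T$ and $\min\{T,mk\}\le\sqrt{mkT}$. Hence (5) gives $R_T\lesssim B\sqrt T$.

**[Applying the self-bounding technique]** If $T\le B^2/\Delta_{\min}^2$ or $T\le2C/\Delta_{\min}$, the adversarial bound already proves the claim. Otherwise $K_{a^*}\le2/\Delta_{\min}$ by Lemma 3. Also $\Gamma$, $k$, $1/\Delta_{\min}$ and $\bar N$ are at most $T$, so $l_{a^*}\lesssim\log T$.

Let $Y=R_T(a^*)+C$, and let $N_b$ be the expected number of plays of $b$. The constraint gives $\sum_b\Delta_bN_b\le Y$, and in particular $\bar N\le Y/\Delta_{\min}$. By Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E[\Psi_{a^*}]\le\sum_{b\in\mathcal N(a^*)}\omega_{a^*b}\sqrt{N_b\log T}\le\sqrt{\mathcal HY}.\tag{8}$$

Substituting in (6), we obtain

$$R_T(a^*)\lesssim mk+\sqrt{(\mathcal H+B^2l_{a^*}/\Delta_{\min})\,Y}.\tag{9}$$

It follows that $Y\lesssim C+\mathcal H+B^2l_{a^*}/\Delta_{\min}$.

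**[Improving the logarithm]** Since $l_{a^*}\lesssim\log T$, the last inequality bounds $\bar N$ by a fixed polynomial in $m$, $k$, $1+C$, $\log T$ and $1/\Delta_{\min}$. The definition of $l_{a^*}$ now gives $l_{a^*}\lesssim\Lambda$. Thus $Y\lesssim C+\mathcal R^{\rm loc}$, and (9) completes the proof. ∎

The next result shows that the dependence on $m$ and on the neighboring gaps cannot be improved. Lattimore and Szepesvári (2019) earlier showed that minimax regret can grow linearly with the number of symbols.

**Proposition 11.** *For all $k,m\ge2$ there is a non-degenerate locally observable game, in which all actions are neighbors, with the following property. Suppose an algorithm has $R_T\le B\sqrt T$ on all stochastic instances. For any $\Delta_2,\dots,\Delta_k\in(0,1/4]$, there is an instance with $a^*=1$ and these gaps, not depending on $T$ or the algorithm, on which*

$$R_T\ge\sum_{b=2}^k\frac{m^2}{512\Delta_b}\log\frac{\Delta_b\sqrt T}{8B}.$$

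*Moreover, $B\gtrsim\min\{m\sqrt k,\sqrt T\}$.*

In particular, every algorithm with worst-case regret $T^{1/2+o(1)}$ has $\liminf_TR_T/\log T\ge\sum_bm^2/(1024\Delta_b)$ on these instances.

## 5 Globally Observable Case

The same framework applies to globally observable games, with $\zeta=2/3$.

### 5.1 Proposed Algorithm

**Lemma 12.** *In a globally observable game, $(256c_S^2,\,2/3)$ is admissible for every $S\subseteq\Pi$ with $|S|\ge2$.*

Let $S_r=\{r\}\cup\mathcal N(r)$. Then $\mathrm{Test}(S_r,r,T,\beta)$, built from the admissible pair for $S_r$, is a commit routine for $r$. We call it the *restricted test*.

Indeed, Lemma 5 gives (C1). The routine plays actions other than $r$ at most $\beta^2+1$ times, so the expectation in (C2) is at most $4\beta+\beta^2+1$. It can stop before round $T$ only by failing, so (4) gives (C3) with

$$\Psi_r=\big(256c_{S_r}^2\kappa_{S_r}\log(9T)\big)^{1/3}X_r^{2/3}.\tag{10}$$

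We run Algorithm 1 with the pair $(256c_\Pi^2,2/3)$. Each $r\in\Pi$ is assigned a commit routine in advance. The restricted test is always available, and Algorithm 2 is available when $r$ is locally observable.

### 5.2 Regret Analysis for Globally Observable Games

**Theorem 13.** *In a globally observable game, this algorithm has $R_T=O((c_\Pi T)^{2/3}(\log k)^{1/3}+mk)$ in the adversarial regime. Under a $(\Delta,C,T)$ self-bounding constraint,*

$$R_T(a^*)=O\big(\mathcal R_1+\sqrt{C\mathcal R_1}+\mathcal R_2+(C^2\mathcal R_2)^{1/3}+mk\big).$$

*Here, with $\Lambda'=\log\min\{T,\ c_\Pi mk(1+C)\log(T)/\Delta_{\min}\}$:*

*(a) If $a^*$ is assigned Algorithm 2, then $\mathcal R_1=\mathcal H$ and $\mathcal R_2=c_\Pi^2\log(k)\Lambda'/\Delta_{\min}^2$.*

*(b) If $a^*$ is assigned the restricted test, then $\mathcal R_1=0$ and*

$$\mathcal R_2=\frac{c_{S_{a^*}}^2\log|S_{a^*}|\log T+c_\Pi^2\log(k)\Lambda'}{\Delta_{\min}^2}.$$

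*Proof.* The adversarial bound is (5). Together with $R_T\le T$, it proves the second claim when $T\le\max\{mk,\ \Gamma\kappa/\Delta_{\min}^3,\ 2C/\Delta_{\min}\}$.

Otherwise $K_{a^*}\le2/\Delta_{\min}$ and $l_{a^*}\lesssim\log T$. Let $Y=R_T(a^*)+C$, and let $\widetilde{\mathcal R}_2$ be $\mathcal R_2$ with $l_{a^*}$ in place of $\Lambda'$. Using $\bar N\le Y/\Delta_{\min}$ in (6), with (8) or (10), gives

$$R_T(a^*)\lesssim mk+\sqrt{\mathcal R_1Y}+\widetilde{\mathcal R}_2^{1/3}Y^{2/3}.$$

Young's inequality yields the claim with $\widetilde{\mathcal R}_2$ in place of $\mathcal R_2$. This bounds $\bar N$ by a fixed polynomial in $c_\Pi$, $m$, $k$, $1+C$, $\log T$ and $1/\Delta_{\min}$. Hence $l_{a^*}\lesssim\Lambda'$. ∎

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

Consider a facet of $\mathcal C_r$ that is not contained in the boundary of the simplex. Points just outside it belong to other Pareto cells. These finitely many closed cells therefore cover the facet, and one of them, say $\mathcal C_b$, meets it in dimension $d-2$. Then $b\in\mathcal N(r)$, and $\langle\nu,\ell_b-\ell_r\rangle\ge0$ is the inequality defining the facet. Thus the inequalities of the neighbors cut $\mathcal C_r$ out of the simplex, which proves (a).

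By (a), any $z\ge0$ with $\langle z,\ell_b-\ell_r\rangle\ge0$ for all $b\in\mathcal N(r)$ also has $\langle z,\ell_a-\ell_r\rangle\ge0$. Farkas' lemma gives the coefficients in (b).

Pairing the inequality in (b) with the maximizer defining $K_r$ gives $1\ge\sum_b\theta_b/K_r$. Next take $\nu$ at which $a$ is uniquely optimal. Then $\Delta_r(\nu)>0$ and $\langle\nu,\ell_b-\ell_r\rangle\ge-\Delta_r(\nu)$ for all $b$. Hence $-\Delta_r(\nu)\ge-\Delta_r(\nu)\sum_b\theta_b$, so $\sum_b\theta_b\ge1$. ∎

### A.2 Proof of Lemma 5

Let $H\ge0$ be continuous and concave on $\mathcal P(S)$, and let $\pi\in\mathbb R^k$. Suppose every prior has an action $b$ with $\rho_b\le\pi_b+\mathcal I_b(H)$. Define the convex set

$$\mathcal V=\{v\in\mathbb R^S:\langle q,v\rangle\ge H(q)\text{ for all }q\in\mathcal P(S)\}.$$

Its elements are nonnegative, and $H(q)=\inf_{v\in\mathcal V}\langle q,v\rangle$.

**[One round]** We claim that for each $v\in\mathcal V$ and $\eta>0$ there are $p\in\mathcal P([k])$ and vectors $v^{b,\sigma}\in\mathcal V$ such that

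$$y_{a,x}:=\sum_bp_b\big(\mathcal L_{bx}-\mathcal L_{ax}-\pi_b+v_a^{b,\Phi_{bx}}\big)-v_a<\eta\quad\text{for all }(a,x)\in S\times[d].\tag{11}$$

The attainable vectors $y$ form a convex set, as one sees by averaging the variables $p_b$ and $p_bv^{b,\sigma}$. If the claim fails, separating this set from $\{y:y<\eta\mathbf 1\}$ gives a prior under which every attainable $y$ has mean at least $\eta$.

For this prior, let $p$ be the point mass at the action $b$ given by the assumption. Choose each $v^{b,\sigma}$ to attain the infimum within $\eta/2$ at the corresponding posterior. The mean of $y$ is then at most $\rho_b-\pi_b-\mathcal I_b(H)+\eta/2\le\eta/2$, a contradiction.

**[Summing over rounds]** Start from $v=(\max H)\mathbf 1$. In each round, draw $A_t$ from the distribution in (11) and replace $v$ by $v^{A_t,\sigma_t}$. By telescoping and optional stopping, the expected regret against $a\in S$ up to any bounded stopping time is at most

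$$\max H+\mathbb E\Big[\sum_t(\pi_{A_t}+\eta)\Big].$$

For Search, take $\gamma=\beta/\kappa_S$, $H=\gamma H_0$ and $\pi_b=\epsilon(\gamma)$, and use (2). For Test, take $\gamma=\beta/(\kappa_S\log(9n))$, $H=\gamma(H_0+H_{r,n})$ and $\pi_b=\epsilon(\gamma)\mathbb 1[b\ne r]+1/n$, and use (3). In both cases, let $\eta$ be the reciprocal of the maximal duration. The bound is at most $\beta+(\beta+1)+2\le4\beta$. ∎

### A.3 Proof of Lemma 8

Fix $h$ and write $\delta_b=\delta_b(h)$. For $s\ge0$, define the seminorm

$$\|y\|_{(s)}=\max\{\langle z,y\rangle:|z|\le|h|,\ \|z\|_1\le s\}=\min_{\tau\ge0}\Big\{s\tau+\sum_x|h_x|(|y_x|-\tau)_+\Big\}.$$

The equality is linear programming duality. The seminorm is nondecreasing in $s$ and is at most $s\|y\|_\infty$.

**Lemma 14.** *For locally observable neighbors $a,b$, we have $\omega_{ab}\le m$ and*

$$|\langle h,\ell_b-\ell_a\rangle|\le\|\ell_b-\ell_a\|_{(\delta_a+\delta_b)}\le\delta_a+\delta_b.$$

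*Proof.* Write $g=\ell_b-\ell_a$ as $g_x=u(\Phi_{bx})-v(\Phi_{ax})$. List the at most $2m$ values of $u$ and $v$ as $y_1<y_2<\cdots$. Given $\tau\ge0$, define $\chi$ on these values by

$$\chi(y_{i+1})-\chi(y_i)=\min\{\tau,y_{i+1}-y_i\},$$

centered so that $|\chi|\le m\tau$. Let $\bar g_x=\chi(u(\Phi_{bx}))-\chi(v(\Phi_{ax}))$.

Then $|\langle h,\bar g\rangle|\le\tau(\delta_a+\delta_b)$. Also $|g_x-\bar g_x|$ is a sum of terms $(y_{i+1}-y_i-\tau)_+$ over gaps of total length $|g_x|$, so it is at most $(|g_x|-\tau)_+$. Minimizing over $\tau$ proves the displayed bound. Taking $\tau=1$ gives $\bar g=g$, so $\omega_{ab}\le m$. ∎

For a convex function $F$, put $\mathrm{Gap}_F(y,y')=F(y)+F(y')-2F(\frac{y+y'}2)\ge0$. If $z$ is a subgradient at $y$, the subgradient inequality at the midpoint gives

$$F(y')-F(y)-\langle z,y'-y\rangle\ge\mathrm{Gap}_F(y,y').\tag{12}$$

**Lemma 15.** *Let $Y\subset[0,1]^d$ be finite and nonempty, and let $0<R\le s$. There is a convex function $F:\mathbb R^d\to\mathbb R$ such that:*

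*(a) every subgradient $z$ satisfies $z\le|h|$ and $\|z\|_1\le9s|Y|\log_2(64s/R)$;*

*(b) $\mathrm{Gap}_F(y,y')\ge R/16$ whenever $y\in Y$ and $\|y'-y\|_{(s)}\ge R$.*

*Proof.* Let $\tau$ range over the powers of two in $(R/(64s),1/2]$, and set

$$F_0(u)=8s\sum_{v\in Y}\sum_\tau\Big(\max_x(v_x-u_x)-\tau\Big)_+.$$

The subgradients of $F_0$ are nonpositive and have $\ell_1$-norm at most $8s|Y|\log_2(64s/R)$.

Suppose $y,v\in Y$ have distance $D=\|y-v\|_\infty\ge R/(16s)$. We claim that $\mathrm{Gap}_{F_0}(y,v)\ge2sD$. By symmetry, assume $D=\max_x(v_x-y_x)$. The summand indexed by $v$ and $\tau\in(D/4,D/2]$ takes the values $0$, $D/2-\tau$ and $D-\tau$ at $v$, the midpoint and $y$. Its gap is therefore $\tau>D/4$, which proves the claim.

For $v\in Y$, let $A_v$ be an affine function supporting $F_0$ at $v$. Define

$$F_v(u)=A_v(u)+\big(\|u-v\|_{(s)}-R/2\big)_+,\qquad F=\max_{v\in Y}F_v.$$

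Each $F_v$ satisfies (a). Subgradients of $F$ are convex combinations of subgradients of the $F_v$, so $F$ satisfies (a).

For (b), let $v$ attain the maximum at $(y+y')/2$. Then

$$\mathrm{Gap}_F(y,y')\ge\big(F(y)-F_v(y)\big)+\mathrm{Gap}_{F_v}(y,y'),$$

and both terms are nonnegative. Let $D=\|y-v\|_\infty$.

If $D\ge R/(16s)$, then $F(y)\ge F_y(y)=F_0(y)\ge A_v(y)+2sD$ by (12), while $F_v(y)\le A_v(y)+sD$. So the first term is at least $R/16$.

Otherwise $\|y-v\|_{(s)}\le R/16$. The function $u\mapsto(\|u-y\|_{(s)}-R/2)_+$ has gap $R/2$ on $(y,y')$. Moving its center from $y$ to $v$ changes each value by at most $R/16$. So the second term is at least $R/4$. ∎

*Proof of Lemma 8.* Scale $\mu$ and $h$ so that $J=1$, and write $\Delta_b=\Delta_b(\mu)$ in this proof. Suppose for contradiction that

$$\sum_{b\in\Pi}\frac{\delta_b^2}{1+\Delta_b}\le\varepsilon_0^2,\tag{13}$$

where $\varepsilon_0\le1/10$ is a universal constant fixed below. Put $\phi_b=\frac12(\Delta_b(\mu+h)-\Delta_b(\mu-h))$. Then

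$$\Delta_b(\mu\pm h)=1+\Delta_b\pm\phi_b,\qquad\phi_b-\phi_c=\langle h,\ell_b-\ell_c\rangle.$$

**[Constructing a perturbation]** Let $U=\{b\in\Pi:\Delta_b\le3,\ \delta_b>0\}$. For $b\in U$, let $s_b$ be the power of two in $[2\delta_b,4\delta_b)$. By (13), $\sum_{b\in U}s_b^2\le64\varepsilon_0^2<1$.

For a level $\theta\in[-1/2,1/2]$ and powers of two with $1/(8|\Pi|)\le R\le s\le1$, let

$$Y_{s,R}=\{\ell_b:b\in U,\ s_b=s,\ |\phi_b-\theta|\le2R\}.$$

There are at most $(\kappa+3)^2$ pairs $(s,R)$. Let $F$ be $64$ times the sum of the functions given by Lemma 15 for the nonempty sets $Y_{s,R}$. Every subgradient $z$ of $F$ satisfies

$$z\le(L-1)|h|,\qquad\|z\|_1\le Z(\theta):=576\sum_{s,R}s|Y_{s,R}|\log_2(64s/R).$$

If $\theta$ is uniform, then $\Pr(|\phi_b-\theta|\le2R)\le4R$. Therefore

$$\mathbb E[Z(\theta)]\le2304\sum_{b\in U}s_b^2\sum_{i\ge0}(6+i)2^{-i}=O(\varepsilon_0^2).$$

Choose $\varepsilon_0$ so that this is at most $1/8$. The probability that some $\phi_b$ lies within $1/(8|\Pi|)$ of $\theta$ is at most $1/4$. By Markov's inequality, we can fix $\theta$ such that $Z(\theta)\le1/4$ and $|\phi_b-\theta|\ge1/(8|\Pi|)$ for all $b\in\Pi$.

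**[Finding an edge that crosses the level]** Let $b\in\Pi$ minimize

$$W(b)=\Delta_b+|\phi_b-\theta|-F(\ell_b).$$

An action $a$ with $\Delta_a=0$ has $|\phi_a|\le1$, and $F$ varies by at most $1/4$ on $[0,1]^d$. Hence $\Delta_b\le7/4$. Replacing $(h,\theta)$ by $(-h,-\theta)$ if necessary, assume $\phi_b>\theta$.

Let $z$ be a subgradient of $F$ at $\ell_b$. Then $\mu+h-z\ge0$, and

$$\Delta_b(\mu+h-z)\ge\Delta_b(\mu+h)-\|z\|_1\ge1/4.$$

Lemma 1(a) gives $c\in\mathcal N(b)$ such that $g=\ell_c-\ell_b$ satisfies $\langle\mu+h-z,g\rangle<0$. By the minimality of $W(b)$ and (12),

$$0\le W(c)-W(b)\le\langle\mu+h-z,g\rangle+2(\theta-\phi_c)_+-\mathrm{Gap}_F(\ell_b,\ell_c).$$

It follows that $\phi_c<\theta$. With $\xi=\phi_b-\phi_c\ge1/(4|\Pi|)$, we also have

$$\mathrm{Gap}_F(\ell_b,\ell_c)<2\xi.\tag{14}$$

**[Reaching a contradiction]** The inequality $\langle\mu+h-z,g\rangle<0$ gives $\Delta_c\le\Delta_b+\xi+1/4\le2+\xi$. By Lemma 14 and (13),

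$$\xi\le\delta_b+\delta_c\le\varepsilon_0(2+\Delta_b+\Delta_c)\le(6+\xi)/10.$$

Hence $\xi\le2/3$ and $\Delta_c\le3$.

Let $a\in\{b,c\}$ have the larger value of $\delta$. Then $a\in U$, and $s=s_a$ satisfies $s\ge\delta_b+\delta_c$. Let $R$ be the power of two in $(\xi/2,\xi]$. We have $1/(8|\Pi|)\le R\le s$ and $|\phi_a-\theta|\le2R$, so $\ell_a\in Y_{s,R}$. Lemma 14 gives $\|g\|_{(s)}\ge\xi\ge R$. Lemma 15(b) now yields $\mathrm{Gap}_F(\ell_b,\ell_c)\ge4R>2\xi$, contradicting (14). ∎

### A.4 Proofs of Lemmas 7 and 12

We first integrate Lemma 8 along a segment.

**Lemma 16.** *In a non-degenerate locally observable game, let $\nu,\nu'\in\mathcal P([d])$, let $r\in\Pi$ be optimal for $\nu$, and let $\eta>0$. Put*

$$I=\sum_{b\in\Pi}\frac{\delta_b(\nu'-\nu)^2}{\Delta_b(\nu)+\eta}.$$

*(a) If $\nu\ge q\nu'$ for a number $q\in(0,1]$, then $\Delta_r(\nu')\lesssim L^2I+L\log(L/q)\sqrt{\eta I}$.*

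*(b) If $\Delta_a(\nu)\ge\eta$ for all $a\in\Pi\setminus\{r\}$, then $\langle\nu',\ell_r-\ell_a\rangle\le O(L^2I)-\eta/2$ for all such $a$.*

*Proof.* Put $h=\nu'-\nu$, $\nu_\lambda=\nu+\lambda h$, $\varphi(\lambda)=\Delta_r(\nu_\lambda)$ and $V=\varphi(1)$. The function $\varphi$ is nonnegative, convex and piecewise linear, with $\varphi(0)=0$. Let $\varphi'$ be its right derivative and $\varphi''$ its second derivative as a measure.

**[One window]** Let $0<\lambda<1$ and $0<u\le\min\{\lambda,1-\lambda\}/L$, so that $\nu_\lambda\ge L|uh|$. The quantity in Lemma 8 for the pair $(\nu_\lambda,uh)$ is

$$J=\tfrac12\big(\varphi(\lambda+u)+\varphi(\lambda-u)\big)-\varphi(\lambda)\le\lambda V.$$

Put $M=\lambda V+\eta\ge J$. We have $\Delta_b(\nu_\lambda)\ge\langle\nu_\lambda,\ell_b-\ell_r\rangle\ge(1-\lambda)\Delta_b(\nu)-\lambda V$. When $J>0$, it follows that

$$(1-\lambda)(\Delta_b(\nu)+\eta)\le\Delta_b(\nu_\lambda)+M\le\frac MJ\big(\Delta_b(\nu_\lambda)+J\big).$$

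Lemma 8 thus gives $J^2\lesssim u^2MI/(1-\lambda)$, and so

$$\varphi''\big([\lambda-u/2,\lambda+u/2]\big)\le\frac{4J}u\lesssim\sqrt{\frac{(\lambda V+\eta)I}{1-\lambda}}.\tag{15}$$

**[Summing the windows]** For any integer $j\ge1$,

$$V\le\varphi'(2^{-j})+\int_{(2^{-j},1)}(1-\lambda)\,\varphi''(d\lambda).$$

Split each interval $[2^{-i-1},2^{-i}]$ with $1\le i<j$ into $L$ equal windows. By (15), the interval contributes $O(L\sqrt{(2^{-i}V+\eta)I})$ to the integral. In the same way, each interval $[1-2^{-i},1-2^{-i-1}]$ with $i\ge1$ contributes $O(L2^{-i/2}\sqrt{(V+\eta)I})$. The integral is therefore $O(L\sqrt{VI}+Lj\sqrt{\eta I})$, which gives

$$V\lesssim\varphi'(2^{-j})+L^2I+Lj\sqrt{\eta I}.\tag{16}$$

**[Part (a)]** Let $u=q/L$. Since $|h|\le\nu/q$, Lemma 8 applies to $(\nu,uh)$, with $J=\frac12(\varphi(u)+\varphi(-u))$. If $J>0$, it gives $J\lesssim u^2I\max\{1,\eta/J\}$. Hence $J\lesssim u^2I+u\sqrt{\eta I}$. For $j=\lceil\log_2(2/u)\rceil$, convexity gives $\varphi'(2^{-j})\le2\varphi(u)/u\le4J/u$. Now apply (16).

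**[Part (b)]** For $b\in\mathcal N(r)$, Lemma 14 and Cauchy–Schwarz give

$$|\langle h,\ell_b-\ell_r\rangle|\le\sqrt{I(\Delta_b(\nu)+2\eta)}\le\Delta_b(\nu)\sqrt{3I/\eta}.$$

Let $\lambda_1=\sqrt{\eta/(12I)}\in(0,\infty]$. For $0\le\lambda\le\min\{1,\lambda_1\}$, each neighbor satisfies $\langle\nu_\lambda,\ell_b-\ell_r\rangle\ge\eta/2$. By Lemma 1(b), so does every action in $\Pi\setminus\{r\}$. This proves the claim if $\lambda_1\ge1$.

Otherwise take the least $j$ with $2^{-j}<\lambda_1$. Then $\varphi'(2^{-j})=0$ and $j\le2/\lambda_1$, so (16) gives $V\lesssim L^2I$. The claim follows because $\eta<12I$ in this case. ∎

Now fix a prior on $S\times[d]$. Let $P_b$ be the law of $\Phi_{bx}$, let $P_{ab}$ be its law given $a$, and put $v_{ab}=\|P_{ab}-P_b\|_1$. Thus $\delta_b(\nu_a-\nu)=mv_{ab}$. Sums over $a$ omit actions with $q_a=0$.

**Lemma 17.** *We have $\mathcal I_b(H_0)\ge\frac12\sum_aq_av_{ab}^2$. If $1-q_r\ge1/n$, then*

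$$\mathcal I_b(H_{r,n})\ge\frac1{16}\sum_{a\ne r}\bar q_av_{ab}^2,\qquad\text{where }\bar q_a=\frac{q_a}{1-q_r}.$$

*Proof.* The first claim is Pinsker's inequality. For the second, let $\alpha=1-1/\kappa_S\in[1/2,1)$ and $Q=\sum_{a\ne r}(nq_a)^\alpha\ge(n(1-q_r))^\alpha\ge1$. Bayes' rule and $\log y\le y-1$ give

$$\mathcal I_b(H_{r,n})\ge\kappa_S\sum_{a\ne r}\frac{(nq_a)^\alpha}{1+Q}\Big(1-\sum_\sigma P_{ab}(\sigma)^\alpha P_b(\sigma)^{1-\alpha}\Big).$$

By the weighted AM–GM inequality, $y^\alpha z^{1-\alpha}\le(2\alpha-1)y+(2-2\alpha)\sqrt{yz}$. The bracket is therefore at least

$$\frac2{\kappa_S}\Big(1-\sum_\sigma\sqrt{P_{ab}(\sigma)P_b(\sigma)}\Big)\ge\frac{v_{ab}^2}{4\kappa_S}.$$

Finally, $(nq_a)^\alpha/(1+Q)\ge\bar q_a^\alpha/(2\sum_{a'\ne r}\bar q_{a'}^\alpha)\ge\bar q_a/4$. ∎

*Proof of Lemmas 7 and 12.* Write $\epsilon=\epsilon(\gamma)$. Since $\rho_b\le1$, both (2) and (3) hold if $\epsilon=1$. Suppose that $\epsilon<1$ and that one of them fails at some prior. In either case,

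$$\rho_b>\gamma\mathcal I_b(H_0)\quad\text{for all }b\in[k].\tag{17}$$

Let $r_0$ minimize $\rho_b$ over $S$, and put $\rho=\rho_{r_0}>0$. The argument has two steps.

Step 1 shows that (17) implies $\rho\le\epsilon/2$. This establishes (2), so (3) must be the inequality that fails. Then $\rho_b>\epsilon$ for $b\ne r$, and hence $r_0=r$. Moreover,

$$\langle\nu,\ell_a-\ell_r\rangle\ge\epsilon/2\ \ (a\in S\setminus\{r\}),\qquad\rho_b>\gamma\mathcal I_b(H_{r,n})\ \ (b\in[k]),\tag{18}$$

and

$$\frac1n<\rho_r=(1-q_r)\sum_{a\ne r}\bar q_a\langle\nu_a,\ell_r-\ell_a\rangle\le1-q_r.\tag{19}$$

In particular, the second part of Lemma 17 applies. Step 2 shows that the sum in (19) is nonpositive, which is a contradiction.

**[Locally observable games]** Here $S=\Pi$. Let $I_a$ be the quantity in Lemma 16 for $\nu'=\nu_a$.

For Step 1, take $\eta=\rho$, so that $\Delta_b(\nu)+\eta=\rho_b$. Lemma 17 and (17) give $\sum_aq_aI_a\le\bar I:=2m^2k/\gamma$. Since $\log^2$ is concave on $[e,\infty)$, we have $\sum_aq_a\log^2(L/q_a)\le\log^2(L|\Pi|)\lesssim\kappa^2$. As $\nu\ge q_a\nu_a$, Lemma 16(a) and Cauchy–Schwarz give

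$$\rho\le\sum_aq_a\Delta_{r_0}(\nu_a)\lesssim L^2\bar I+L\kappa\sqrt{\rho\bar I}.$$

Hence $\rho\lesssim m^2k\kappa^6/\gamma$, so $\rho\le\epsilon/2$ for large enough $c_0$.

For Step 2, take $\eta=\epsilon/2$, so that $\Delta_b(\nu)+\eta\ge\rho_b$. Lemma 17 and (18) give $\sum_{a\ne r}\bar q_aI_a\le16m^2k/\gamma$. By Lemma 16(b), the sum in (19) is at most $O(L^2m^2k/\gamma)-\epsilon/4$. This is nonpositive for large enough $c_0$.

**[Globally observable games]** Here $\epsilon=16c_S/\sqrt\gamma$. Let $G$ attain $c_S$, and put $G_b=\max_\sigma\|G(b,\sigma)\|_\infty$. By (1),

$$|\langle\nu_a-\nu,\ell_{r_0}-\ell_a\rangle|\le2\sum_bG_bv_{ab}.$$

For Step 1, Lemma 17, (17) and $\rho_b\le1$ give $\sum_aq_av_{ab}\le\sqrt{2/\gamma}$. Since $\langle\nu,\ell_{r_0}-\ell_a\rangle\le0$ for $a\in S$, we obtain $\rho\le2c_S\sqrt{2/\gamma}\le\epsilon/2$.

For Step 2, Lemma 17 and (18) give $\sum_{a\ne r}\bar q_av_{ab}\le4/\sqrt\gamma$. The sum in (19) is then at most $-\epsilon/2+8c_S/\sqrt\gamma=0$. ∎

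### A.5 Proof of Lemma 9

Each neighbor has $p_{s,b}\le1/(2k)$, so $p_{s,r}\ge1/2$. The two sums in the stopping rule increase by at most $m$ and $1$ per round. They therefore never exceed $\beta+m$ and $\beta^2+1$.

Fix $b\in\mathcal N(r)$ and drop it from the notation. Put $\omega=\omega_{rb}$ and $\alpha_s=\omega\sqrt s$. Let $g_s$ be the loss of $b$ minus the loss of $r$ at clock time $s$. Given the past and the current outcome,

$$\mathbb E[\hat g_s]=g_s,\qquad\mathbb E[\hat g_s^2]\le2\omega^2/p_s,\qquad|\hat g_s|\le\omega/p_s.$$

Since $p_s\ge2\sqrt{u_s/s}$, the number $e_s=\sqrt{u_s}\,\hat g_s/\alpha_s$ satisfies $|e_s|\le1/2$.

**[Proof of (C1)]** Define

$$U_s(D)=\min_{0\le u\le1/(4k)}\{uD-2\alpha_s\sqrt u\}\le0.$$

At $D=D_s$, the minimizer is $u_s$. Write any feasible $u$ as $\sqrt u=\sqrt{u_s}(1+y)$. First-order optimality gives $uD_s-2\alpha_s\sqrt u\ge U_s(D_s)+\alpha_s\sqrt{u_s}\,y^2$. Hence

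$$U_s(D_{s+1})-U_s(D_s)-u_s\hat g_s\ge\alpha_s\sqrt{u_s}\min_y\{(1+e_s)y^2+2e_sy\}\ge-2u_s^{3/2}\hat g_s^2/\alpha_s.$$

Also $U_{s-1}(D_s)-U_s(D_s)\le2(\alpha_s-\alpha_{s-1})\sqrt{u_s}\le2\omega\sqrt{u_s/s}$, and $U_{4k}(0)=-2\omega$. Telescoping and taking expectations gives

$$\mathbb E\Big[\sum_su_sg_s\Big]\le2\omega+6\,\mathbb E\Big[\sum_s\omega\sqrt{u_s/s}\Big].$$

The additional probability $1/s$ costs $g_s/s\le2\omega/s\le2\omega\sqrt{p_s/s}$. Summing over the neighbors bounds the regret against $r$ by $2mk+8(\beta+m)=O(\beta)$.

**[Proof of (C2)]** If $u_s<1/(4k)$, then $D_s=\alpha_s/\sqrt{u_s}>0$ and $D_{s+1}=(1+e_s)D_s>0$. If $u_s=1/(4k)$, then $|\hat g_s|\le m/p_s\le16mk^2p_s$. By induction,

$$D_{s+1}\ge-16mk^2\sum_{i\le s}p_i\ge-32\beta^4.$$

By optional stopping, the expected final value of $D$ is $\mathbb E[\sum_sg_s]$. This proves (C2).

**[Proof of (C3)]** If the second stopping condition holds, then $\beta^2\le X_r$. If the first holds, then Cauchy–Schwarz and $\sum_{s=4k+1}^{4k+T}1/s\le\log T$ give $\beta\le\Psi_r$. ∎

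### A.6 Proof of Proposition 11

Let the outcomes be $(z,u)\in\{1,\dots,m-1\}\times\{0,1\}^k$. Action $a$ has loss $u_a$ and feedback $z+u_a\in[m]$. All actions are Pareto optimal and any two are neighbors. Loss differences equal feedback differences, so the game is locally observable.

Put $t_j=\min\{j,m-j\}$ for $0\le j\le m$, and $Z=\sum_jt_j^2\ge(m^3-m)/12\ge m^3/16$. Draw $z$ with probabilities $P_j=t_j^2/Z$, and independently draw each $u_a\sim\mathrm{Bernoulli}(\theta_a)$. An action with mean $\theta$ has feedback law $Q_\theta(j)=(1-\theta)P_j+\theta P_{j-1}$.

Since $|t_j-t_{j-1}|\le1$, we have $(P_j-P_{j-1})^2\le2(P_j+P_{j-1})/Z$. For $\theta'\in[1/4,3/4]$, the $\chi^2$ bound on relative entropy gives

$$\mathrm{KL}(Q_\theta\|Q_{\theta'})\le4(\theta-\theta')^2\sum_{j=1}^m\frac{(P_j-P_{j-1})^2}{P_j+P_{j-1}}\le\frac{128(\theta-\theta')^2}{m^2}.$$

Take $\theta_1=1/2$ and $\theta_b=1/2+\Delta_b$, and let $N_b$ be the expected number of plays of $b$. Compare this instance with the one in which $\theta_b$ alone is changed to $1/2-\Delta_b$. Apply the Bretagnolle–Huber inequality, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$, to the event that $b$ is played at least $T/2$ times. With the chain rule for relative entropy, it gives

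$$2B\sqrt T\ge\frac{T\Delta_b}4\exp\Big(-\frac{512N_b\Delta_b^2}{m^2}\Big).$$

Solving for $N_b$ and summing $\Delta_bN_b$ proves the first claim.

If $8eB/\sqrt T>1/4$, then $B\gtrsim\sqrt T$. Otherwise take every $\Delta_b=8eB/\sqrt T$. The first claim gives $B\sqrt T\ge(k-1)m^2\sqrt T/(4096eB)$, so $B\gtrsim m\sqrt k$. ∎
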